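# Truncated Nearest-Neighbor Distance and the Limits of Its Gain over a Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Burman and Nolan proposed a density estimate whose bandwidth is a truncated nearest-neighbor distance. This paper determines how far the unsmoothed version of their hybrid can outperform the fixed-bandwidth estimate in mean integrated square error. The density is any square-integrable density on the line, the kernel is a regular unimodal one such as the Epanechnikov, and each estimator has its best nonrandom smoothing parameters. After normalizing the scale, the error of the hybrid is at least a constant times the geometric mean of the fixed-bandwidth error and $n^{-4/5}$. The ratio of the two errors is therefore $O(n^{2/5})$. It is bounded if the density is bounded, and the largest power of $n$ that it can maintain at all large sample sizes has exponent $3/2-\sqrt2$. Examples show that these bounds are sharp. The proofs rest on a converse inequality for kernel averages that holds for every bandwidth function with Lipschitz constant one.

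**keywords:** density estimation, nearest-neighbor distance, location-adaptive bandwidth, mean integrated square error, lower bound, strong converse inequality.

## 1. Introduction

A bandwidth based on nearest-neighbor distance contracts where the observations are dense, and truncation keeps it from growing too large where they are sparse. Burman and Nolan (1989) combined the two devices, and in their simulations the resulting hybrid did better under quadratic loss than either parent. For smooth densities they bounded its integrated square error by $O_p(k^{-1}+(k/n)^4)$. This gives the rate $n^{-4/5}$, which a fixed bandwidth also achieves. We ask how large the advantage of the hybrid can be when the density is allowed to be as favorable to it as possible.

Let $X_1,\dots,X_n$ be a sample from a distribution $P$ on the line with square-integrable density $p$. Write $r_k(x)$ for the $k$th smallest of the distances $|X_i-x|$. For a kernel $\omega$, the hybrid is

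$$\hat p_h(x)=\frac1{nh(x)}\sum_{i=1}^n\omega\Big(\frac{x-X_i}{h(x)}\Big),\qquad h(x)=\min\big(r_k(x),\,tk/n\big).$$

Let $\|\cdot\|$ be the $L^2$ norm, and let $R(k,t)=\mathbf E\|\hat p_h-p\|^2$ be the mean integrated square error (MISE). Define

$$H_n=\inf\{R(k,t):3\le k\le n,\ 0<t\le\infty\}.$$

The value $t=\infty$ gives the ordinary nearest-neighbor estimate. Let $K_n$ be the infimum of the MISE over constant bandwidths, with the same kernel.

Under the conditions on $\omega$ in Section 4, we show that

$$H_n\ \ge\ c\,\big(K_n\cdot n^{-4/5}\|p\|^2\big)^{1/2}$$

for all $p$ and all $n\ge3$, where $c$ depends only on $\omega$. On a logarithmic scale, the hybrid can cover at most half the distance from the fixed-bandwidth error to $n^{-4/5}\|p\|^2$. Some densities allow it to cover exactly half.

We also find the exact trade-off between the two rates of convergence. If $H_n=O(n^{-a})$ with $a>1/2$, then a fixed bandwidth does equally well, up to a constant. If $a<1/2$, a fixed bandwidth achieves $n^{-a/(2-2a)}$, and in general nothing better.

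Earlier comparisons assume that the density is smooth. The nearest-neighbor estimate is due to Loftsgaarden and Quesenberry (1965). Mack and Rosenblatt (1979) expand its bias and variance at a point, and we borrow their device of conditioning on $r_k(x)$. Terrell and Scott (1992) use such expansions to compute efficiencies relative to a fixed bandwidth. The closest recent work is by Zhao and Lai (2022). They show that a truncated nearest-neighbor estimate has a better worst-case $L^1$ rate than the kernel estimate over certain classes of smooth, bounded, heavy-tailed densities. Our bounds hold for each density separately, at each sample size, and without smoothness. They show in particular that under quadratic loss no bounded density allows the hybrid a gain in rate.

The main difficulty is to bound the bias from below. A location-adaptive bandwidth can cancel the bias over whole regions (Sain and Scott 2002), so a small bias need not mean that the density is smooth. An inequality that excludes such cancellation is called a strong converse inequality (Ditzian and Ivanov 1993). Felten (1999) proves one for particular variable averages on an interval. Here the bandwidth is random and depends on $p$, so we need an inequality that is uniform over bandwidth functions. We derive it from the property $|h(x)-h(y)|\le|x-y|$, which nearest-neighbor distance has and truncation preserves.

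The parameters $k$ and $t$ may depend on $n$ and $p$, but not on the sample. We do not treat cross-validated parameters, the smoothed version of $r_k$, or the version of the hybrid with bandwidths centered at the observations.

Section 2 explains the exponent $2/5$ heuristically, and Section 3 presents the extremal densities. The bounds are stated in Section 4 and proved in Section 5. The converse inequality is proved in the Appendix.

## 2. Spikes

This section is heuristic, and the proofs do not use it. Put a spike of mass $m$ and width $w$ on a background of unit height and width. The spike adds about $m^2/w$ to $\int p^2$, so it matters as much as the background when $w=m^2$.

A fixed bandwidth $b$ must resolve the width of the spike, whereas the hybrid need only resolve its mass. For $w=m^2$ the two errors are roughly

$$\Big(\frac b{m^2}\Big)^4+\frac1{nb}\qquad\text{and}\qquad\Big(\frac k{nm}\Big)^4+\frac1k .$$

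Their minima have orders $(nm^2)^{-4/5}$ and $(nm)^{-4/5}$. The second is the geometric mean of the first and $n^{-4/5}$. When $m=n^{-1/2}$ the fixed bandwidth fails altogether, and the ratio is $n^{2/5}$.

The shape of the spike matters. Truncation acts only at the height of the background, so a spike with steep sides brings back the large bias that nearest-neighbor estimates have in the tails. The spike below descends slowly for this reason.

## 3. Examples

Fix a smooth function $\chi$ with values in $[0,1]$ that equals 1 on $[-1/4,1/4]$ and 0 outside $[-1/2,1/2]$. In the first three examples $p$ is proportional to $\chi\psi$. The symbol $\asymp$ means that a ratio is bounded above and below by positive constants. The kernel is as in Section 4. The claims are for large $n$ and are proved at the end of Section 5.

**Example 1.** Let $\psi(x)=1+m^{1/3}(m^4+x^2)^{-1/3}$. Uniformly for $n^{-1/2}\le m\le1$,

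$$\|p\|\asymp1,\qquad\|p\|_\infty\asymp1/m,\qquad H_n\asymp(nm)^{-4/5},\qquad K_n\asymp(nm^2)^{-4/5}.$$

**Example 2.** Let $\psi(x)=|x|^{-\beta}$ with $0<\beta<1/2$, and put $a=(1-2\beta)/(2-3\beta)$. Then

$$H_n\asymp n^{-a},\qquad K_n\asymp n^{-a/(2-2a)}.$$

Every $a$ in $(0,1/2)$ arises in this way. For $\beta=(4-\sqrt2)/7$ we get $K_n/H_n\asymp n^{3/2-\sqrt2}$.

**Example 3.** Let $\psi(x)=\log^2|x|$. Then $H_n\asymp n^{-1/2}$ and $K_n\asymp n^{-1/2}\log n$.

**Example 4.** Put $n_0=2$ and $n_j=2^{n_{j-1}}$. Let $p_j$ be the density of Example 1 with $m=n_j^{-1/2}$. Let $p=\sum_{j\ge1}\epsilon_jp_j$, with weights $\epsilon_j$ proportional to $1/n_{j-1}$. Along the sequence $n=n_j$, this single density has

$$K_n/H_n\ge c\,n^{2/5}(\log n)^{-9}.$$

## 4. Bounds and Asymptotics

Assume that $\omega$ is a continuous symmetric density that vanishes outside $(-1,1)$, is strictly decreasing on $[0,1]$, and has a bounded second derivative on $(0,1)$. The Epanechnikov, biweight and triangular kernels qualify. Throughout, $n\ge3$ and $p$ is a square-integrable density on the line. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $\omega$.

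Write $B(x,r)=[x-r,x+r]$, and write $f^*(\xi)=\int e^{i\xi x}f(x)\,dx$ for the Fourier transform. Define

$$S_f(b)=\frac1{2\pi}\int|f^*(\xi)|^2\min(1,b|\xi|)^4\,d\xi,\qquad S=S_p,\qquad\mu(b)=\sup_xPB(x,b).$$

Up to constants, $S(b)$ is the integrated squared bias at the fixed bandwidth $b$. The first theorem is the source of all our lower bounds.

**1 THEOREM:** *For every $b>0$,*

$$H_n\ge c\,\min\Big\{S(b),\ \frac1{nb},\ \frac{\|p\|^2}{n\mu(b)}\Big\}.\qquad\square$$

The first two terms describe the error of the fixed-bandwidth estimate. The hybrid can gain in order only through the third, that is, only if some short interval carries unusually large mass.

**2 THEOREM:** *We have $c\,n^{-4/5}\|p\|^2\le H_n\le CK_n$. Moreover:*

*(a)* $H_n^2\ge c\,n^{-4/5}\|p\|^2K_n$.

*(b)* $K_n\le Cn^{2/5}H_n$.

*(c) If $p$ is bounded, then* $K_n\le C\big(\|p\|_\infty/\|p\|^2\big)^{4/5}H_n$. □

Up to constants, Example 1 attains (a) and (c) for every $m$ in its range, and it attains (b) for $m=n^{-1/2}$.

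The theorem gives the exact order of $H_n$ for every bounded density, namely $\inf_b\{S(b)+1/(nb)\}$. For instance, the double exponential density was among the most favorable cases in the simulations of Burman and Nolan. It has $S(b)\asymp b^3$ for small $b$, so both estimators have the rate $n^{-3/4}$.

A density that gives the hybrid a polynomial rate at all sample sizes is more restricted. In the next theorem the constants may depend on $p$ and $a$.

**3 THEOREM:** *Suppose that $H_n=O(n^{-a})$ for some $a>0$.*

*(a) If $a<1/2$, then $K_n=O(n^{-a/(2-2a)})$.*

*(b) If $a=1/2$, then $K_n=O(n^{-1/2}\log n)$.*

*(c) If $a>1/2$, then $p$ is essentially bounded and $K_n\asymp H_n$.* □

Examples 2 and 3 show that (a) and (b) cannot be improved.

**4 COROLLARY:** *For every square-integrable density,*

$$\limsup_n\frac{\log(K_n/H_n)}{\log n}\le\frac25,\qquad\liminf_n\frac{\log(K_n/H_n)}{\log n}\le\frac32-\sqrt2 .$$

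*Each bound is attained by some density.* □

## 5. Proofs

For a positive function $h$, define

$$T_hf(x)=\int f\big(x+uh(x)\big)\,\omega(u)\,du .$$

Let $Mf(x)=\sup_r(2r)^{-1}\int_{B(x,r)}|f|$. Since $\omega$ is a mixture of symmetric uniform densities, $|T_hf|\le Mf$. We use the Hardy–Littlewood inequality $\|Mf\|\le C\|f\|$ without further comment (Stein 1970, Chapter I).

**LEMMA 5:** *Suppose that $h\ge b>0$ and $|h(x)-h(y)|\le|x-y|$ for all $x,y$. Then for every $f\in L^2$,*

$$S_f(b)\le C\|f-T_hf\|^2.\qquad\square$$

The proof is in the Appendix. The next lemma shows that the random bias $T_hp-p$ cannot be cancelled by the noise.

**LEMMA 6:** *For $3\le k\le n$ and $0<t\le\infty$, with constants depending only on $\omega$,*

$$R(k,t)\asymp\mathbf E\|T_hp-p\|^2+\frac{\|p\|^2}k+\frac1{kt}.\qquad\square$$

PROOF OF LEMMA 6: Write $\hat p=\hat p_h$, $R=R(k,t)$, $\alpha=k/n$ and $\tau=t\alpha$. Fix $x$ and put

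$$r=r_k(x),\qquad U=PB(x,r),\qquad Z=\frac{k-1}{nU}.$$

The variable $U$ has the Beta$(k,n+1-k)$ distribution, so

$$\mathbf EU\le\alpha,\qquad\mathbf EZ=1,\qquad\mathbf E(Z-1)^2\le\frac1{k-2}\le\frac3k.\tag{1}$$

Given $r$, the $k-1$ closest observations form a sample from $P$ conditioned on $B(x,r)$. The others contribute nothing to $\hat p(x)$. With $\omega_x(y)=\omega((y-x)/h(x))$, it follows that

$$\mathbf E(\hat p(x)\mid r)=Z\,T_hp(x),\qquad V(x):=\operatorname{var}(\hat p(x)\mid r)=\frac Z{nh(x)^2}\min_\lambda\int_{B(x,r)}(\omega_x-\lambda)^2\,dP.\tag{2}$$

Note that $\int\mathbf EV\le R$.

*An upper bound for the noise.* If $r\le\tau$, then $U\le2h(x)Mp(x)$ and $\int\omega_x^2\,dP\le\omega(0)h(x)Mp(x)$. Hence $V(x)\le CZ^2Mp(x)^2/k$, and

$$\mathbf E\big((\hat p-T_hp)^2(x)\mid r\big)\le\big(CZ^2/k+(Z-1)^2\big)Mp(x)^2 .$$

If $r>\tau$, then $(\hat p-T_hp)(x)$ agrees with the centered kernel estimate of bandwidth $\tau$. By (1),

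$$\mathbf E\|\hat p-T_hp\|^2\le C\Big(\frac{\|p\|^2}k+\frac1{n\tau}\Big).\tag{3}$$

Since $n\tau=kt$, the lemma will follow from (3) and the triangle inequality once both terms on the right are shown to be at most $CR$.

*The truncation term.* Suppose $\tau<\infty$, and put $v(x)=\int\omega((y-x)/\tau)^2\,dP(y)$. Let $L=\{x:PB(x,\tau)\le\alpha/16\}$. By (1) and Markov's inequality, the event $\alpha/8\le U\le4\alpha$ has probability at least $1/2$.

For $x\in L$, on this event, we have $h(x)=\tau$ and $Z\ge1/6$. The Cauchy–Schwarz inequality gives $(\int\omega_x\,dP)^2\le v(x)U/2$, so the minimum in (2) is at least $v(x)/2$. Thus $\mathbf EV\ge cv/(n\tau^2)$ on $L$. Also $\int v=\tau\|\omega\|^2$, while

$$\int_{L^c}v\le\frac C\alpha\int PB(x,\tau)^2\,dx\le\frac{C\tau^2\|p\|^2}\alpha .$$

Therefore

$$\frac1{n\tau}\le C\Big(R+\frac{\|p\|^2}k\Big).\tag{4}$$

This holds trivially when $\tau=\infty$.

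*The nearest-neighbor term.* Let $P_n$ be the empirical distribution, and put

$$A(x)=\min\{\alpha,P_nB(x,2\tau)\}/h(x).$$

If $r\le\tau$, then $A(x)\le3ZMp(x)$. Otherwise $A(x)\le P_nB(x,2\tau)/\tau$. Using (1) and then (4),

$$\mathbf E\|A\|^2\le C\big(\|p\|^2+1/(n\tau)\big)\le C(\|p\|^2+R).\tag{5}$$

On $B(x,h(x)/2)$ we have $h\ge h(x)/2$. Each function $z\mapsto h(z)^{-1}\omega((z-X_i)/h(z))$ therefore has Lipschitz constant at most $C/h(x)^2$ on this interval. At any one of its points, at most $nh(x)A(x)$ of these functions are nonzero. So

$$|\hat p(z)-\hat p(x)|\le CA(x)|z-x|/h(x)\qquad\text{for }|z-x|\le h(x)/2.\tag{6}$$

Fix $\delta\in(0,1)$. For a given sample, call $x$ *good* if

$$\hat p(x)>\delta A(x),\qquad\hat p(x)\ge8M(\hat p-p)(x),\qquad Z\ge\delta .$$

Let $x$ be good. By (6), $\hat p\ge\hat p(x)/2$ on $B(x,\rho h(x))$, where $\rho\in(0,1/2]$ depends only on $\delta$ and $\omega$. By the second condition, $|\hat p-p|\le\hat p(x)/4$ on at least half of that interval. Hence $p\ge\hat p(x)/4$ on a subset of $B(x,h(x))$ of measure at least $\rho h(x)$.

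The restriction of $\omega$ to $[0,1]$ has a uniformly continuous inverse. So $\int_G(\omega-\lambda)^2$ is bounded away from zero, uniformly over real $\lambda$ and sets $G\subset[-1,1]$ of measure at least $\rho$. Now (2) and the bound $\hat p(x)\le\omega(0)k/(nh(x))$ give

$$\hat p(x)^2\le\omega(0)\,k\,\frac{\hat p(x)}{nh(x)}\le C_\delta\,kV(x)\qquad\text{for good }x.$$

Where one of the first two conditions fails, $\hat p^2\le\delta^2A^2+64M(\hat p-p)^2$. For the third, (2) gives

$$\mathbf E\big(\hat p(x)^2;\,Z<\delta\big)\le\mathbf EV(x)+\delta^2Mp(x)^2 .$$

Add these bounds, integrate, and use (5):

$$\|p\|^2\le2R+2\mathbf E\|\hat p\|^2\le C\delta^2\|p\|^2+C_\delta\,kR .$$

Choose $\delta$ so that $C\delta^2\le1/2$. Then $\|p\|^2/k\le CR$, and (4) gives $1/(n\tau)\le CR$. □

PROOF OF THEOREM 1: Fix $k$ and $t$. If $tk/n<b$, Lemma 6 gives $R\ge c/(nb)$. If $k<3n\mu(b)$, it gives $R\ge c\|p\|^2/(n\mu(b))$.

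In the remaining case put $g=\max(h,b)$. This function satisfies the conditions of Lemma 5 for every sample. If $g(x)\ne h(x)$, then $r_k(x)<b$, so $U\le\mu(b)\le k/(3n)$ and $Z\ge2$. By (1) this has probability at most $3/k$. Hence

$$\mathbf E\|T_gp-T_hp\|^2\le3\|Mp\|^2/k .$$

Lemmas 5 and 6 now yield

$$S(b)\le C\,\mathbf E\|T_gp-p\|^2\le C\big(\mathbf E\|T_hp-p\|^2+\|p\|^2/k\big)\le CR.\qquad\square$$

Replacing $p(x)$ by $\sigma p(\sigma x)$ and $b$ by $b/\sigma$ multiplies each of $\|p\|^2$, $\|p\|_\infty$, $S(b)$, $H_n$ and $K_n$ by $\sigma$, and leaves $\mu(b)$ unchanged. We may therefore assume $\|p\|=1$ in proving Theorems 2 and 3 and Corollary 4. The first two parts of the next lemma are standard Fourier calculations (compare Watson and Leadbetter 1963).

**LEMMA 7:** *Suppose $\|p\|=1$.*

*(a) The function $S$ is continuous and increases from 0 to 1. It satisfies $S(\theta b)\le\theta^4S(b)$ for $\theta\ge1$, and $S(b)\ge\frac12\min(1,b)^4$.*

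*(b) The MISE at the fixed bandwidth $b$ is $\asymp S(b)+1/(nb)$. Consequently $cn^{-4/5}\le K_n\le1$, and for every $b$,*

$$c\min\{S(b),1/(nb)\}\le K_n\le C\big(S(b)+S(b)^{1/5}(nb)^{-4/5}\big).\tag{7}$$

*(c)* $\mu(b)^2\le CbS(b)^{1/4}$.

*(d) For $b\le1$ we have $b+\mu(b)\le Cb\,\nu(b)$, where $\nu(b)=1+\int_b^1u^{-3/2}S(u)^{1/2}\,du$.* □

PROOF OF LEMMA 7: (a) Only the last claim needs comment. It holds because $|p^*|\le1$, so the frequencies $|\xi|\le1$ contribute at most $1/\pi$ to $\|p\|^2$.

(b) Since $|1-\omega^*(u)|\asymp\min(1,u^2)$, the integrated squared bias is $\asymp S(b)$. The integrated variance lies between $\|\omega\|^2/(nb)-1/n$ and $\|\omega\|^2/(nb)$. This proves the first claim for $b\le\|\omega\|^2/2$. For larger $b$, use $S(b)\ge c$.

The lower bound in (7) follows because $S$ is monotone. For the upper bound use the bandwidth $\theta b$, with $\theta=\max\{1,(nbS(b))^{-1/5}\}$. Taking $b=n^{-1/5}$ in (7) gives $K_n\ge cn^{-4/5}$. Letting the bandwidth tend to infinity gives $K_n\le1$.

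(c) Parseval's identity gives

$$\mu(b)\le\int|p^*(\xi)|\min(b,1/|\xi|)\,d\xi.\tag{8}$$

Split the integral at $|\xi|=\theta/b$, where $\theta\le1$, and apply the Cauchy–Schwarz inequality to each part. The result is $\mu(b)^2\le Cb(\theta+\theta^{-3}S(b))$. Take $\theta=S(b)^{1/4}$.

(d) We may assume $b\le1/2$. The range $|\xi|\le2$ contributes at most $4b$ to (8). The integral of $|p^*|$ over $1/u\le|\xi|\le2/u$ is at most $C(S(u)/u)^{1/2}$. Integrating this against $du/u$ over $[b,1]$ shows that the range $2\le|\xi|\le1/b$ contributes at most $Cb\,\nu(b)$. The range $|\xi|>1/b$ contributes at most

$$C(bS(b))^{1/2}\le Cb\int_b^{2b}u^{-3/2}S(u)^{1/2}\,du.\qquad\square$$

PROOF OF THEOREM 2: First take $k=n$ and $t=b$. Then $h(x)\ne b$ with probability at most $\mu(b)^n\le(2b)^{n/2}$. For $b\le1/8$, Lemma 6 therefore gives $R(n,b)\le C(S(b)+1/(nb))$. For $b>1/8$ it gives $R(n,b)\le C\le CS(b)$. Hence $H_n\le CK_n$.

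Let $c_0$ be the constant in Theorem 1 and put $s=2H_n/c_0$. That theorem shows that $s>0$. If $s\ge1$, the remaining claims follow from $K_n\le1\le\|p\|_\infty$. Otherwise choose $b$ with $S(b)=s$. By Theorem 1,

$$\frac1{nb}\le s\qquad\text{or}\qquad\frac1{n\mu(b)}\le s.$$

Since $\mu(b)\le2b\|p\|_\infty$, either alternative implies $1/(nb)\le2\|p\|_\infty s$. Substituting in (7) proves (c).

Under the first alternative, (7) gives $K_n\le Cs$. Under the second, Lemma 7(c) gives $1/(nb)\le Cns^{9/4}$. So in both cases

$$cn^{-4/5}\le K_n\le C\big(s+n^{4/5}s^2\big).$$

This forces $s\ge cn^{-4/5}$, which is the stated lower bound for $H_n$. It follows that $K_n\le Cn^{4/5}s^2$, which is (a). Part (b) follows from (a) and $K_n\le1$. □

PROOF OF THEOREM 3: Constants may now depend on $p$ and $a$. In case (c) we may decrease $a$ so that $1/2<a<2/3$. Then in all cases $\gamma=a/(1-a)$ is less than 2. By Theorem 1 there is a constant $C_1$ such that, for all $n\ge3$ and $b>0$,

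$$\min\Big\{S(b),\frac1{n(b+\mu(b))}\Big\}\le C_1n^{-a}.$$

For small $b$, take the largest $n$ for which the second term exceeds $C_1n^{-a}$. This $n$ is $\asymp(b+\mu(b))^{-1/(1-a)}$. With Lemma 7(d) we obtain

$$S(b)\le C(b+\mu(b))^\gamma\le C(b\,\nu(b))^\gamma.\tag{9}$$

Since $S\le1$, (9) extends to all $b\le1$. Now $-\nu'(b)=b^{-3/2}S(b)^{1/2}\le Cb^{(\gamma-3)/2}\nu(b)^{\gamma/2}$, and integration gives

$$\nu(b)^{1-\gamma/2}\le1+C\int_b^1u^{(\gamma-3)/2}\,du .$$

If $\gamma<1$, then $b\,\nu(b)\le Cb^{1/(2-\gamma)}$, so $S(b)\le Cb^{\gamma/(2-\gamma)}$ by (9). The bandwidth $b=n^{-1+\gamma/2}$ gives $K_n=O(n^{-\gamma/2})$, which is (a).

If $\gamma=1$, then $\nu(b)\le C\log^2(e/b)$, so $S(b)\le Cb\log^2(e/b)$. The bandwidth $b=n^{-1/2}/\log n$ gives (b).

If $\gamma>1$, then $\nu$ is bounded, so $\mu(b)\le Cb$. By Lebesgue's differentiation theorem $p$ is essentially bounded, and Theorem 2 gives (c). □

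PROOF OF COROLLARY 4: The first bound follows from Theorem 2(b). For the second, put $a=\liminf(-\log H_n/\log n)$, which is nonnegative. If $a>1/2$, then $K_n/H_n$ is bounded.

Otherwise $K_n\le n^{-a/(2-2a)+o(1)}$. This follows from Theorem 3(a) applied to exponents below $a$, or from $K_n\le1$ if $a=0$. Along a subsequence $H_n=n^{-a+o(1)}$. The lower limit is therefore at most

$$a-\frac a{2-2a}=\frac32-(1-a)-\frac1{2(1-a)}\le\frac32-\sqrt2 .$$

Examples 4 and 2 attain the two bounds. □

PROOFS FOR THE EXAMPLES: In each example $\|p\|\asymp1$, so by scaling Lemma 7 applies with altered constants. Constants may depend on $\chi$ and $\beta$.

We begin with a general upper bound. For $3/n\le\alpha\le1/16$, let $g_\alpha(x)$ be the smaller of $\alpha$ and the least $s$ with $PB(x,s)\ge2\alpha$. Write $T_s$ for the operator with constant bandwidth $s$, and put

$$\Delta(x)=\sup_{0<s\le g_\alpha(x)}|T_sp(x)-p(x)|,\qquad D(\alpha)=\int\Delta^2 .$$

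Take $k=\lfloor n\alpha\rfloor$ and $t=1$. If $h(x)>g_\alpha(x)$, then $U\ge2\alpha$ and $Z\le1/2$. By (1) this has probability at most $12/k$. Lemma 6 gives

$$H_n\le C\Big(D(\alpha)+\frac1{n\alpha}\Big).\tag{10}$$

By Taylor's theorem, $\Delta(x)$ is at most $g_\alpha(x)^2$ times the supremum of $|p''|$ on $B(x,g_\alpha(x))$. So in Examples 1–3 the region $|x|>1/8$ contributes $O(\alpha^4)$ to $D(\alpha)$.

*Example 1.* Direct integration gives the claims about $\|p\|$ and $\|p\|_\infty$. Let $|x|\le1/8$ and put $y=m^2+|x|$. On $B(x,\min(\alpha,y/2))$ we have

$$p\ge cm^{1/3}y^{-2/3},\qquad|p''|\le Cm^{1/3}y^{-8/3}.$$

If $\alpha/m$ is sufficiently small, it follows that $g_\alpha(x)\le C\alpha m^{-1/3}y^{2/3}\le y/2$. Then $\Delta(x)\le C\alpha^2m^{-1/3}y^{-4/3}$, and

$$D(\alpha)\le C(\alpha/m)^4.\tag{11}$$

Take $\alpha=m(nm)^{-1/5}$, for which $\alpha/m\le n^{-1/10}$. By (10), $H_n\le C(nm)^{-4/5}$.

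Since $\mu(m^2)\ge cm$, Lemma 7(c) gives $S(m^2)\ge c$. Hence $S(b)\ge c(b/m^2)^4$ for $b\le m^2$. Taking $b=m^2(nm^2)^{-1/5}$ in (7) gives $K_n\ge c(nm^2)^{-4/5}$. Theorem 2(a) supplies both reverse inequalities.

*Examples 2 and 3.* In both, $x\psi(x)$ increases on $(0,1/8]$. For $0<|x|\le1/8$ we have $p\asymp\psi(x)$ and $p''\asymp\psi''(x)$ on $B(x,|x|/2)$. Fix a large constant $C_1$, and for small $\alpha$ define $\rho\in(0,1/16)$ by $\rho\psi(\rho)=2C_1\alpha$. Then

$$g_\alpha(x)\le C_1\alpha/\psi(x)\le|x|/2\qquad\text{for }\rho\le|x|\le1/8 .$$

For $|x|\le\rho$ the interval $B(x,3\rho)$ contains $B(\rho,\rho/2)$, so $g_\alpha(x)\le3\rho$. At almost all such points $\Delta\le2Mf$, where $f$ is $p-p(\rho)$ restricted to $[-4\rho,4\rho]$. Therefore

$$D(\alpha)\le C\alpha^4+C\alpha^4\int_\rho^{1/8}\frac{\psi''^2}{\psi^4}+C\int_0^{4\rho}\big(\psi-\psi(\rho)\big)^2 .$$

In Example 2 this is $O(\rho^{1-2\beta})=O(\alpha^{(1-2\beta)/(1-\beta)})$. In Example 3 it is $O(\rho\log^2\rho)=O(\alpha)$. The choices $\alpha=n^{a-1}$ and $\alpha=n^{-1/2}$ in (10) give the upper bounds for $H_n$. Theorem 3 then gives those for $K_n$.

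For small $b$, apply Plancherel's identity and then restrict the integral to $[2b,3b]$:

$$16S(b)\ge\int\big(p(x+b)-2p(x)+p(x-b)\big)^2dx\ge cb^5\psi''(b)^2 .$$

The right side has order $b^{1-2\beta}$ in Example 2 and $b\log^2b$ in Example 3. Also $\mu(b)\le Cb\psi(b)$. The lower bounds for $H_n$ follow from Theorem 1, with $b=n^{-1/(2-3\beta)}$ and $b=n^{-1/2}/\log^2n$ respectively. Those for $K_n$ follow from (7), with $b=n^{-1/(2-2\beta)}$ and $b=n^{-1/2}/\log n$.

*Example 4.* Let $n=n_j$ and $\alpha=n^{-3/5}$. Then $\epsilon_j\asymp1/\log n$ and $\sum_{i>j}\epsilon_i\le C/n$. For $i<j$ we have $\|p_i''\|_\infty\le Cn_i^{5/2}\le C(\log n)^{5/2}$.

Since $p\ge\epsilon_jp_j$, the function $g_{\epsilon_j\alpha}$ for $p$ is at most the function $g_\alpha$ for $p_j$. Apply the triangle inequality to the mixture. Use (11) for $i=j$, Taylor's theorem for $i<j$, and the maximal inequality for $i>j$. This gives

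$$D(\epsilon_j\alpha)^{1/2}\le C\big(n^{-1/5}+\alpha^2(\log n)^{5/2}+n^{-1}\big).$$

By (10), $H_n\le Cn^{-2/5}\log n$. On the other hand $\mu(1/n)\ge c\,\epsilon_jn^{-1/2}$, so $S(1/n)\ge c\,\epsilon_j^8$ by Lemma 7(c). By (7), $K_n\ge c(\log n)^{-8}$. □

## Appendix

The idea behind Lemma 5 is that $T_h$ acts on derivatives as a Markov operator that preserves Lebesgue measure. The usual Dirichlet form identity for such operators then supplies the positivity that the Fourier transform supplies for a fixed bandwidth.

We need one property of the kernel:

$$\omega'(u)^2\le C\,\frac{\omega(v)}{1-v}\qquad\text{for }0<v\le u<1.\tag{A1}$$

If $\omega'(1-)<0$, then $\omega(v)\ge c(1-v)$, and (A1) holds because $\omega'$ is bounded. If $\omega'(1-)=0$, then $\omega'$ is Lipschitz on $(0,\infty)$, with some constant $\ell>0$. In that case

$$0\le\omega\big(u+|\omega'(u)|/\ell\big)\le\omega(u)-\omega'(u)^2/(2\ell),$$

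so $\omega'(u)^2\le2\ell\,\omega(v)$.

PROOF OF LEMMA 5: Truncating $h$ from above and convolving it with a smooth, compactly supported density preserve the hypotheses. The value $T_hf(x)$ is continuous in $h(x)$ and is dominated by $Mf(x)$. We may therefore assume that $h$ is smooth and bounded, with $|h'|\le1$. Since $T=T_h$ is bounded on $L^2$, we may also assume that $f$ is smooth with compact support. The same is then true of

$$F=Tf,\qquad g=f-Tf,\qquad\phi=F'.$$

*The Dirichlet form.* Write $u=(y-x)/h(x)$, and define

$$\kappa(x,y)=\frac{\omega(u)}{h(x)},\qquad q(x,y)=\big(1+uh'(x)\big)\kappa(x,y).$$

Because $|h'|\le1$, we have $q\ge0$. Symmetry of $\omega$ gives $\int q(x,y)\,dy=1$. For each $|u|<1$ the map $x\mapsto x+uh(x)$ is an increasing bijection with derivative $1+uh'(x)$. Hence $\iint q(x,y)\phi(y)^2\,dy\,dx=\int\phi^2$.

Differentiate the identity $F-TF=Tg$ to get

$$\phi(x)-\int q(x,y)\phi(y)\,dy=(Tg)'(x).$$

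Put $\Gamma(x)=\int q(x,y)(\phi(x)-\phi(y))^2\,dy$ and $\mathcal E=\int\Gamma$, which is finite. Expanding the square gives $\mathcal E=2\int\phi\,(Tg)'$. For each $y$, the function $\kappa(\cdot,y)$ is Lipschitz with compact support, so $\int\partial_x\kappa(x,y)\,dx=0$. Therefore

$$\mathcal E=2\iint g(y)\,\partial_x\kappa(x,y)\,\big(\phi(x)-\phi(y)\big)\,dx\,dy.\tag{A2}$$

Almost everywhere,

$$\partial_x\kappa(x,y)=-h(x)^{-2}\big[h'(x)\omega(u)+(1+uh'(x))\omega'(u)\big].\tag{A3}$$

This vanishes for $|u|>1$ and is bounded by $Ch(x)^{-2}$. We also have, for each $y$,

$$\int_{\{x:\,|x-y|<h(x)\}}h(x)^{-2}\,dx\le\int\max(b,|x-y|)^{-2}\,dx=\frac4b.\tag{A4}$$

*A lower bound for $\mathcal E$.* Put

$$e(y)=\frac1b\int_{|z-y|\le b/4}\big(\phi(z)-\phi(y)\big)^2\,dz .$$

Suppose $|z-y|\le b/4$ and $|w-y|\le h(y)/4$. Then $\frac34h(y)\le h(z)\le\frac54h(y)$ and $|w-z|\le\frac23h(z)$. So both $q(y,w)$ and $q(z,w)$ are at least $c/h(y)$. Average the inequality

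$$(\phi(y)-\phi(z))^2\le2(\phi(y)-\phi(w))^2+2(\phi(z)-\phi(w))^2$$

over such $w$. This gives $(\phi(y)-\phi(z))^2\le C(\Gamma(y)+\Gamma(z))$, and hence

$$\int e\le C\mathcal E.\tag{A5}$$

*An upper bound for $\mathcal E$.* The kernel $q$ vanishes at the edge of its support, so we move $y$ slightly inward before applying the Cauchy–Schwarz inequality to (A2). Let $0<|y-x|<h(x)$ and $b/8\le s\le b/4$. Put $z=y-s\,\mathrm{sign}(y-x)$ and $v=(z-x)/h(x)$. We claim that

$$(\partial_x\kappa(x,y))^2\le\frac C{b\,h(x)^2}\,q(x,z).\tag{A6}$$

If $|u|\le1/2$, then $|v|\le1/2$ and $q(x,z)\ge c/h(x)$, so (A6) follows from $h\ge b$.

If $|u|>1/2$, then $v$ has the sign of $u$, $|v|<|u|$, and $1-|v|\ge b/(8h(x))$. It follows that $(1+uh')^2\le4(1+vh')$. By (A1), $\omega'(u)^2\le C\omega(v)h(x)/b$. Finally,

$$\omega(u)^2\le C(1-|v|)\,\omega(v)\le C(1+vh')\,\omega(v).$$

Substituting these three bounds in (A3) proves (A6).

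In (A2), use $|\phi(x)-\phi(y)|\le|\phi(x)-\phi(z)|+|\phi(z)-\phi(y)|$ and average over $s$. For fixed $s$ and $x$, the map $y\mapsto z$ is a translation on each side of $x$. Hence

$$\iint_{|y-x|<h(x)}q(x,z)\big(\phi(x)-\phi(z)\big)^2\,dy\,dx\le2\mathcal E .$$

By (A6), (A4) and the Cauchy–Schwarz inequality, the first term contributes at most $Cb^{-1}\|g\|\mathcal E^{1/2}$.

The average of $|\phi(z)-\phi(y)|$ over $s$ is at most $Ce(y)^{1/2}$. By (A3), (A4) and (A5), the second term contributes at most

$$Cb^{-1}\int|g|\,e^{1/2}\le Cb^{-1}\|g\|\mathcal E^{1/2}.$$

We conclude that

$$b^2\mathcal E\le C\|g\|^2.\tag{A7}$$

*Conclusion.* Since $b^{-1}\int_{|s|\le b/4}|\exp(is\xi)-1|^2\,ds\asymp\min(1,b|\xi|)^2$, Plancherel's identity gives

$$b^2\int e\ \ge\ c\int|F^*(\xi)|^2\,b^2\xi^2\min(1,b|\xi|)^2\,d\xi\ \ge\ c\,S_F(b).$$

By (A5) and (A7), $S_F(b)\le C\|g\|^2$. Since $f=F+g$,

$$S_f(b)\le2S_F(b)+2\|g\|^2\le C\|f-Tf\|^2.\qquad\square$$
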